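# Pregaussian and Donsker properties of Besov balls without entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give short, self-contained proofs of the four theorems of Nickl (2006) on norm balls of Besov spaces over $\mathbb{R}^d$, including the result that certain such balls are pregaussian but not Donsker. The positive result follows from Bessel's inequality, and the negative results from dilating and translating one bump function. No metric entropy, chaining, Gaussian comparison or wavelet theory is used. The proofs need fewer assumptions on the probability measure, and they also decide the case $s=d/2$ that was left open.

## 1. Introduction

Sufficient conditions for the unit ball of the Besov space $B^s_{pq}(\mathbb{R}^d)$ to be a Donsker class were found by Nickl and Pötscher [12]. Nickl [11] showed that they are essentially necessary, and that the pregaussian property holds in a strictly larger range. In particular, for $d/2<s<d/p$ and a large class of probability measures, the ball is pregaussian but not Donsker. His results on the pregaussian property rest on the two-sided entropy estimates of Haroske and Triebel [8] for imbeddings of weighted Besov spaces, on their counterparts for bounded domains, on Dudley's entropy theorem and on the Sudakov-Chevet minoration. A textbook account for Besov balls over an interval, based on wavelets and entropy bounds, is in Section 4.4 of Giné and Nickl [6].

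The present paper derives all four theorems of [11] from the definition of the Besov norm. Beyond basic integration theory and the Fourier transform, we use only the inequalities of Hölder, Young and Bessel. To prove the pregaussian property, we expand the Brownian bridge in an *arbitrary* orthonormal basis and obtain it as a uniform limit of partial sums. This gives boundedness and uniform continuity together. To disprove it, we use the identity $\max_{\pm}\sum_i\pm\xi_i=\sum_i|\xi_i|$, which evaluates the relevant supremum exactly. No proof needs a case distinction in $s$, $p$ or $q$.

The individual devices have earlier sources. The use of orthonormal expansions to study sample continuity goes back at least to Dudley [4]. The Gaussian moment computation in Theorem 3 is the usual one for white noise; see Veraar [13], Theorem 3.4, for the torus, and Aziznejad and Fageot [2] for positive and negative results on $\mathbb{R}^d$ by wavelets. Closest to Theorem 3 is the Sobolev imbedding for Gaussian series of Agresti, Germ and Veraar [1], from which it could also be deduced by duality. Their sharp result uses a Young inequality for $\gamma$-radonifying operators with kernels in weak Lebesgue spaces, and our estimate (4) is an elementary relative of that inequality. Signed sums of bumps are classical (Kolmogorov and Tikhomirov [9], Bakhvalov [3]), and Lemma 7 is an easy case of the atomic estimates of Frazier and Jawerth [5]. The summability condition in Theorem 2 is modelled on the one of Giné and Zinn [7] for Lipschitz classes. In Theorem 5 we keep the idea of translating an unbounded function, which is taken from [11] and Marcus [10].

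## 2. Besov spaces

We write $\lambda$ for Lebesgue measure on $\mathbb{R}^d$ and $\|\cdot\|_p$ for the norm of $L^p(\lambda)$ or of $\ell^p$. The exponent conjugate to $p$ is $p'$, the Fourier transform is $F$, and $\langle x\rangle=(1+\|x\|^2)^{1/2}$. The symbol $\lesssim$ hides a constant that depends only on the fixed parameters, the fixed auxiliary functions and the probability measure.

Fix a smooth $\chi_0$ that equals $1$ for $\|\xi\|\le1$ and vanishes for $\|\xi\|\ge3/2$. For $k\ge1$ let $\chi_k(\xi)=\chi_0(2^{-k}\xi)-\chi_0(2^{-k+1}\xi)$. With $T_kf=F^{-1}(\chi_kFf)$ we have $f=\sum_{k\ge0}T_kf$ in the sense of tempered distributions.

**Definition 1** (Besov spaces). For $s>0$ and $1\le p,q\le\infty$, the space $B^s_{pq}(\mathbb{R}^d)$ consists of the real $f\in L^p(\lambda)$ for which
$$\|f\|_{s,p,q}:=\big\|\big(2^{ks}\|T_kf\|_p\big)_{k\ge0}\big\|_q<\infty .$$

This norm is translation invariant. Throughout, $\mathcal U$ denotes a set obtained by choosing one arbitrary Borel representative of each element of the closed unit ball of $B^s_{pq}(\mathbb{R}^d)$. [For $s>d/p$ this includes the ball of continuous representatives.] The index $q\in[1,\infty]$ is arbitrary unless it is restricted explicitly.

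We also fix a smooth $h:\mathbb{R}^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and has support in $(-2,2)^d$. For integers $l\ge0$ and $j\in\mathbb{Z}^d$ put
$$h_{lj}(x)=h(2^lx-j),\qquad Q_{lj}=2^{-l}\big(j+[0,1)^d\big).$$
Then $h_{lj}=1$ on $Q_{lj}$. For fixed $l$, each point lies in the supports of at most $4^d$ of the $h_{lj}$.

## 3. Main results

Let $\mathbb{P}$ be a probability measure on $\mathbb{R}^d$ with Lebesgue density $\varphi$, as in all four theorems of [11]. Put $\mathbb{P}f=\int f\,d\mathbb{P}$, $\sigma^2(f)=\mathbb{P}(f-\mathbb{P}f)^2$ and $\rho(f,g)=\sigma(f-g)$.

A class $\mathcal F$ is $\mathbb{P}$-*pregaussian* if it lies in $\mathcal L^2(\mathbb{P})$ and indexes a centered Gaussian process $\mathbb{G}$ with covariance $\mathbb{P}(fg)-\mathbb{P}f\,\mathbb{P}g$, all of whose paths are bounded and uniformly $\rho$-continuous. For independent $X_1,X_2,\dots$ with law $\mathbb{P}$, let
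$$\nu_n(f)=n^{-1/2}\sum_{i\le n}\big(f(X_i)-\mathbb{P}f\big).$$
A pregaussian class is $\mathbb{P}$-*Donsker* if $\nu_n$ converges in law to $\mathbb{G}$ in the space $\ell^\infty(\mathcal F)$ of bounded functions on $\mathcal F$.

We shall use that
$$\sigma^2(h_{lj})\ge\tfrac12\mathbb{P}(Q_{lj})\quad\text{for all but finitely many pairs }(l,j).\tag{1}$$
Indeed,
$$\sigma^2(h_{lj})=\tfrac12E\big(h_{lj}(X_1)-h_{lj}(X_2)\big)^2\ge\mathbb{P}(Q_{lj})\,\mathbb{P}(h_{lj}=0).$$
For large $l$, absolute continuity gives $\mathbb{P}(h_{lj}\ne0)\le1/2$ for all $j$. For each remaining $l$, this holds for all but finitely many $j$, because $\sum_j\mathbb{P}(h_{lj}\neq0)\le4^d$.

Theorems 2, 3, 4 and 5 below contain Theorems 4, 5, 6 and 7 of [11], respectively.

### 3.1. The pregaussian property

We begin with the restriction that $p>2$ places on the tails of $\mathbb{P}$. It is detected by bumps of unit width.

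**Theorem 2.** *Let $2<p\le\infty$ and $s>0$. If $\mathcal U$ is $\mathbb{P}$-pregaussian, then*
$$\sum_{j\in\mathbb{Z}^d}\mathbb{P}(Q_{0j})^{p'/2}<\infty .$$
*In particular, $\mathcal U$ is not $\mathbb{P}$-pregaussian if $\varphi(x)\gtrsim\langle x\rangle^{-d-2\delta}$ for some $0<\delta\le d/2-d/p$.*

*Proof.* Let $a$ range over the finitely supported nonnegative sequences with $\|a\|_p\le1$. By Lemma 7 in the Appendix, there is a $c>0$ such that all sums $\sum_j\pm ca_jh_{0j}$ have Besov norm at most one. Lemma 8 then gives $\sup_a\sum_ja_j\sigma(h_{0j})<\infty$, that is, $(\sigma(h_{0j}))_j\in\ell^{p'}$. The first claim now follows from (1).

Under the lower bound on $\varphi$ we have $\mathbb{P}(Q_{0j})\gtrsim\langle j\rangle^{-d-2\delta}$. Since $(d+2\delta)p'/2\le d$, the series diverges. □

The next theorem is the positive result. In [11] it is proved under the stronger assumption that $\varphi\langle x\rangle^d$ is essentially bounded.

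**Theorem 3.** *Let $1\le p<2$, $s>d/2$ and $\|\varphi\|_\infty<\infty$. Then $\mathcal U$ is $\mathbb{P}$-pregaussian.*

*Proof.* Take a real, even Schwartz function $K$ of integral one whose Fourier transform is constant on $\{\|\xi\|\le2\}$. With $K_k=2^{kd}K(2^k\cdot)$ we have $T_kf=K_k*T_kf$, so Young's inequality gives
$$\|T_kf\|_u\lesssim2^{kd(1/p-1/u)}\|T_kf\|_p\le 2^{-k(s-d/p+d/u)}\qquad(f\in\mathcal U,\ p\le u\le2).\tag{2}$$
Since $s-d/p+d/2>0$ and $\varphi$ is bounded, the choice $u=2$ shows that $\mathcal U$ is bounded in $L^2(\mathbb{P})$ and that $f=\sum_kT_kf$ holds in that space. Now fix $t\in(p,2)$ so close to $p$ that $\tau:=s-d/p+d/t>d/2$, and let $r=t'\in(2,\infty)$.

Let $(e_j)_{j\ge1}$ be any orthonormal basis of the real mean-zero functions in $L^2(\mathbb{P})$, and let $Z_j$ be independent standard normal variables. Put
$$\mathbb{G}_n(f)=\sum_{j\le n}Z_j\,\mathbb{P}(fe_j),\qquad a_{kj}(y)=\mathbb{P}\big[K_k(\cdot-y)e_j\big].$$
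Each path of $\mathbb{G}_n$ is bounded and $\rho$-Lipschitz on $\mathcal U$. From $f=\sum_kK_k*T_kf$ and Fubini's theorem we get $\mathbb{P}(fe_j)=\sum_k\int(T_kf)\,a_{kj}\,d\lambda$. Hölder's inequality and (2) with $u=t$ therefore give, for $m<n$,
$$\sup_{f\in\mathcal U}|\mathbb{G}_n(f)-\mathbb{G}_m(f)|\lesssim R_{m,n}:=\sum_k2^{-k\tau}\Big\|\sum_{m<j\le n}Z_ja_{kj}\Big\|_r .$$
At each point $y$ the inner sum is a centered normal variable, so its $r$-th absolute moment is a constant times the $r$-th power of its standard deviation. Using $E\|\cdot\|_r\le(E\|\cdot\|_r^r)^{1/r}$, we obtain
$$ER_{m,n}\lesssim\varepsilon_m:=\sum_k2^{-k\tau}\Big\|\sum_{j>m}a_{kj}^2\Big\|_{r/2}^{1/2}.\tag{3}$$
The inequalities of Bessel and Young give, respectively,
$$\sum_ja_{kj}^2\le K_k^2*\varphi\qquad\text{and}\qquad\|K_k^2*\varphi\|_{r/2}\le\|K_k\|_2^2\,\|\varphi\|_{r/2}\lesssim2^{kd}.\tag{4}$$
As $\tau>d/2$, dominated convergence (first in $y$, then in $k$) yields $\varepsilon_m\to0$.

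Choose $m_1<m_2<\cdots$ with $\sum_i\varepsilon_{m_i}<\infty$. By (3), $\sum_iR_{m_i,m_{i+1}}<\infty$ outside a null set, and there $\mathbb{G}_{m_i}$ converges uniformly on $\mathcal U$. Call the limit $\mathbb{G}$, and set $\mathbb{G}=0$ on the null set. Its paths are bounded and uniformly $\rho$-continuous, since uniform limits preserve both properties. It is centered Gaussian, and it has the required covariance by Parseval's identity. □

Narrow bumps show that the condition $s>d/2$ is necessary for every density and every $p$.

**Theorem 4.** *Let $1\le p\le\infty$ and $0<s\le d/2$. Then $\mathcal U$ is not $\mathbb{P}$-pregaussian.*

*Proof.* Choose a cube $Q=Q_{0j_0}$ with $\mathbb{P}(Q)>0$. For each $l$, let $j$ range over the $2^{ld}$ indices with $Q_{lj}\subseteq Q$, and put $u_{lj}=c2^{-ls}h_{lj}$. By Lemma 7 we can fix $c>0$, independent of $l$, so that all sums $\sum_j\pm u_{lj}$ have Besov norm at most one. Moreover, $\sum_j|u_{lj}|\le4^dc2^{-ls}\to0$.

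If $\mathcal U$ were pregaussian, Lemma 8 would give $\sum_j\sigma(u_{lj})\to0$. But for large $l$, (1) and the Cauchy-Schwarz inequality give
$$\sum_j\sigma(u_{lj})\gtrsim2^{-ls}\sum_j\mathbb{P}(Q_{lj})^{1/2}\ge2^{l(d/2-s)}\int_Q\sqrt\varphi\,d\lambda\ge\int_Q\sqrt\varphi\,d\lambda>0.\qquad\square$$

Theorem 6 of [11] assumes that $s<d/2$, that $\varphi$ is bounded, and that $\varphi$ is bounded away from zero on an open set. For $p=2$ and $s=d/2$ the question was left open there, with a negative answer conjectured for $q\ge2$. Theorem 4 gives that answer for all $q$. [For white noise on the torus, related critical results are in Theorem 3.4 of [13].]

### 3.2. The Donsker property

Stacking the bumps at one point produces an unbounded element of the Besov space. Because this element is nonnegative, a single observation suffices to make the empirical process unbounded.

**Theorem 5.** *Let $1\le p\le\infty$, $s>0$ and $\|\varphi\|_\infty<\infty$. Suppose that $s<d/p$, or that $s=d/p$ and $q>1$. Then, for every $n$, we have $\sup_{f\in\mathcal U}\nu_n(f)=\infty$ almost surely. In particular, $\mathcal U$ is not $\mathbb{P}$-Donsker.*

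*Proof.* The assumptions imply that $p<\infty$ and that the sequence $b_l=l^{-1}2^{l(s-d/p)}$, $l\ge1$, belongs to $\ell^q$. Put $\psi(0)=0$ and
$$\psi(x)=\sum_{l\ge1}l^{-1}h(2^lx)\qquad(x\neq0).$$
The series converges in $L^1(\lambda)$ and in $L^p(\lambda)$. Its sum is nonnegative and tends to infinity as $x\to0$. By Lemma 7,
$$2^{ks}\|T_k\psi\|_p\lesssim\sum_l2^{-s|k-l|}b_l .$$
The right side is the convolution of an $\ell^1$ sequence with an $\ell^q$ sequence. Hence $\|c\psi\|_{s,p,q}\le1$ for some $c>0$.

For $z\in\mathbb{Q}^d$, let $f_z\in\mathcal U$ be the chosen representative of $c\psi(\cdot-z)$. Almost surely, $f_z(X_i)=c\psi(X_i-z)$ for all $i$ and all of these countably many $z$. On this event,
$$\nu_n(f_z)\ge cn^{-1/2}\psi(X_1-z)-cn^{1/2}\|\varphi\|_\infty\|\psi\|_1 .$$
Now let $z\to X_1$ through $\mathbb{Q}^d\setminus\{X_1\}$. □

Combining Theorems 3 and 5 separates the two properties.

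**Corollary 6.** *Let $1\le p<2$ and $\|\varphi\|_\infty<\infty$. If $d/2<s<d/p$, or if $s=d/p$ and $q>1$, then $\mathcal U$ is $\mathbb{P}$-pregaussian but not $\mathbb{P}$-Donsker.*

## Appendix A: Technical results

The first lemma bounds the Besov norm of a sum of bumps of equal width.

**Lemma 7.** *Let $s>0$, $1\le p,q\le\infty$ and $f=\sum_ja_jh_{lj}$, where $a$ is a finitely supported real sequence. Then, uniformly in $k$, $l$ and $a$,*
$$2^{ks}\|T_kf\|_p\lesssim2^{-s|k-l|}\,2^{l(s-d/p)}\|a\|_p .$$
*Consequently, $\|f\|_{s,p,q}\lesssim2^{l(s-d/p)}\|a\|_p$.*

*Proof.* Let $\Delta$ be the Laplacian and fix an integer $m\ge s$. By scaling and the bounded overlap of the supports,
$$\|f\|_p+2^{-2ml}\|\Delta^mf\|_p\lesssim2^{-ld/p}\|a\|_p .$$
Since $\chi_1$ vanishes near the origin, $\eta(\xi)=\chi_1(\xi)\|\xi\|^{-2m}$ is smooth and compactly supported. For $k\ge1$,
$$\chi_k(\xi)=\chi_1(2^{-k+1}\xi)=2^{-2m(k-1)}\eta(2^{-k+1}\xi)\,\|\xi\|^{2m}.$$
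Dilating a Fourier multiplier does not change the $L^1$ norm of its kernel. Young's inequality therefore gives
$$\|T_kf\|_p\lesssim\|f\|_p\quad(k\ge0),\qquad\|T_kf\|_p\lesssim2^{-2mk}\|\Delta^mf\|_p\quad(k\ge1).$$
Use the first bound for $k\le l$ and the second for $k>l$, noting that $2m-s\ge s$. Taking the $\ell^q$ norm in $k$ gives the last claim. □

The second lemma takes the place of the Sudakov-Chevet minoration. It requires neither independence nor disjoint supports.

**Lemma 8.** *Let $\mathcal F$ be $\mathbb{P}$-pregaussian. For each $n$, let $(u_{ni})_i$ be a finite family of bounded Borel functions such that every sum $\sum_i\pm u_{ni}$ agrees $\mathbb{P}$-a.e. with a member of $\mathcal F$. Then the sequence $A_n=\sum_i\sigma(u_{ni})$ is bounded. If also $\sum_i|u_{ni}|\to0$ uniformly, then $A_n\to0$.*

*Proof.* For each sign vector $\epsilon$, choose $f_{n\epsilon}\in\mathcal F$ equal to $\sum_i\epsilon_iu_{ni}$ $\mathbb{P}$-a.e., and put
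$$Y_n=\tfrac12\max_{\epsilon,\epsilon'}\big(\mathbb{G}(f_{n\epsilon})-\mathbb{G}(f_{n\epsilon'})\big).$$
Let $(\xi_i)_i$ be a centered Gaussian vector with the same covariance as $(u_{ni}(X_1))_i$. Then $(\mathbb{G}(f_{n\epsilon}))_\epsilon$ has the law of $(\sum_i\epsilon_i\xi_i)_\epsilon$, so $Y_n$ has the law of $\sum_i|\xi_i|$. Hence $EY_n=\sqrt{2/\pi}\,A_n\ge\frac34A_n$ and $EY_n^2\le A_n^2$. As in the Paley-Zygmund argument, the Cauchy-Schwarz inequality gives
$$\tfrac34A_n\le EY_n\le\tfrac14A_n+A_n\Pr(Y_n\ge A_n/4)^{1/2},$$
and so $\Pr(Y_n\ge A_n/4)\ge1/4$. Thus $Y_n/A_n$ cannot tend to zero almost surely along any subsequence on which $A_n>0$.

The paths of $\mathbb{G}$ are bounded, so $\sup_nY_n<\infty$ at every sample point. Therefore $(A_n)$ is bounded. Under the additional assumption, $\max_{\epsilon,\epsilon'}\rho(f_{n\epsilon},f_{n\epsilon'})\to0$. Uniform continuity of the paths then gives $Y_n\to0$ at every sample point, and therefore $A_n\to0$. □
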